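# Sharp sparsity thresholds for the oracle property of penalized Bregman divergence estimators

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A penalized Bregman divergence estimator is determined by a concave generating function and a penalty. Its oracle property was originally proved for generating functions with four continuous derivatives and $p_n=o(n^{1/5})$ parameters. We determine how large the number $s_n$ of nonzero coefficients may be when the second derivative of the generating function is only Hölder continuous of order $\alpha\in(0,1]$. The loss need not be convex, and $p_n$ may grow exponentially in a power of $n$. If the predictors are continuously distributed along one relevant direction, all sparse local minimizers near the true parameter have the oracle property provided $s_n=o(n^{\min(\alpha,1/2)})$. Without such a direction the condition is $s_n=o(n^{\alpha/(1+\alpha)})$. Both conditions are exact: the conclusion can fail when $s_n$ is any positive multiple of the stated power. For $\alpha<1/2$, the obstruction with continuous predictors is the appearance of separated local minimizers. A Wald-type test is valid throughout both ranges.

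*Some key words*: Asymptotic normality; Bregman divergence; Hölder continuity; Leave-one-out analysis; Local minimizer; Oracle property.

## 1. INTRODUCTION

A penalized estimator has the oracle property if it identifies the zero coefficients and estimates the others with the normal limit that would apply were the zeros known. Fan & Li (2001) established this for penalized likelihood, and Fan & Peng (2004) let the dimension $p_n$ diverge. Zhang, Jiang & Chai (2010) replaced the likelihood by a Bregman divergence, so that only the conditional mean has to be modelled. Their Theorem 2 covers every suitably consistent local minimizer. It requires $p_n^5/n\to0$ and four continuous derivatives of the generating function $q$.

Later work has relaxed the dimension. Zhang, Guo & Chai (2016) combined Bregman divergence with screening. For generalized linear models of nonpolynomial dimension, Fan & Lv (2011) obtained normality with $s_n=o(n^{1/3})$ nonzero coefficients. Fan et al. (2014), Loh & Wainwright (2017) and Loh (2017) gave conditions under which a penalized estimator equals the unpenalized estimator on the true support.

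The limit law is then a question about M-estimation in dimension $s_n$. For convex regression losses, He & Shao (2000) required $s_n^2\log s_n=o(n)$ with a smooth score and $s_n^3\log^2s_n=o(n)$ with a discontinuous one. He et al. (2023) reached the order $n^{3/8}$ by smoothing the quantile loss. The order $n^{1/2}$ is a barrier for uncorrected estimators in exponential families (Portnoy, 1988) and for three times differentiable estimating functions (Lin et al., 2024).

Less is known about losses that are neither smooth nor convex, as Bregman losses with rough $q''$ generally are. Montanari & Saeed (2026) studied local minima of nonconvex empirical risks in proportional dimension. Wang et al. (2026) showed that a nonsmooth empirical risk need not inherit the benign geometry of its expectation. We know of no result that identifies the number of coefficients permitted by a given degree of smoothness.

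We answer this question when $q''$ is Hölder continuous of order $\alpha$. There are two thresholds:

$$\text{Case I, possibly discrete predictors:}\qquad s_n=o(n^{\alpha/(1+\alpha)});\tag{1}$$

$$\text{Case II, one continuous direction:}\qquad s_n=o(n^{\min(\alpha,1/2)}).\tag{2}$$

Up to logarithms, the exponent in (1) is the one obtained by bounding the Euclidean norm of the linearization error, as in He & Shao (2000). We prove that it is optimal. Our main result is that one continuous direction raises it to (2), which is again optimal. For example, at $\alpha=1/2$ the range grows from $o(n^{1/3})$ to $o(n^{1/2})$. Two and a half derivatives of $q$ therefore give the whole range available to infinitely smooth losses, and fewer do not.

Section 2 defines the estimator, § 3 states the oracle property, and § 4 shows that the thresholds are exact. Conditions and proofs are in the Appendix.

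## 2. THE PENALIZED BREGMAN DIVERGENCE ESTIMATOR

### 2·1. *The model and the smoothness of the loss*

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y)$. The coordinates of $X\in\mathbb R^{p_n+1}$ are numbered from zero, and coordinate zero equals one. For a known link $F$, put $\mu=F^{-1}$ and assume

$$E(Y\mid X)=\mu(\theta_0),\qquad\theta_0=X^{\mathrm T}\beta_0 .$$

The set $I$ consists of the index $0$ and the indices of the $s_n\ge1$ nonzero slopes $\beta_{j;0}$.

A concave function $q$ generates the divergence $Q(y,m)=-q(y)+q(m)+(y-m)q'(m)$ (Bregman, 1967). The negative derivative of $Q\{y,\mu(\theta)\}$ in $\theta$ is

$$\psi(y,\theta)=\{y-\mu(\theta)\}w(\theta),\qquad w(\theta)=-q''\{\mu(\theta)\}\mu'(\theta).$$

We measure smoothness by an exponent $\alpha\in(0,1]$ such that

$$|w(\theta)-w(\theta')|\le C|\theta-\theta'|^\alpha\tag{3}$$

on an interval $\Theta$ containing the range of $\theta_0$. For quasilikelihood with variance function $V$, we have $q''=-1/V$, so $\alpha$ describes the smoothness of $V$. A generating function with four continuous derivatives satisfies (3) on compact intervals with $\alpha=1$.

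### 2·2. *The criterion and its local minimizers*

The criterion is

$$\ell_n(\beta)=\frac1n\sum_{i=1}^nQ\{Y_i,\mu(X_i^{\mathrm T}\beta)\}+\sum_{j=1}^{p_n}P_{\lambda_n}(|\beta_j|).$$

The penalty is continuously differentiable on $[0,\infty)$, vanishes at zero, and satisfies, for a fixed $a>0$,

$$(\lambda-t/a)_+\le P_\lambda'(t)\le\lambda\,1(t<a\lambda).$$

This includes the smoothly clipped absolute deviation and minimax concave penalties (Fan & Li, 2001; Zhang, 2010). With $L_n=\log\max(n,p_n)$, we assume

$$L_n\log^8n\le n,\qquad\lambda_n\ge C_0(L_n/n)^{1/2},\qquad\min_{j\in I\setminus\{0\}}|\beta_{j;0}|\ge3a\lambda_n.\tag{4}$$

Let $\mathcal M_n$ be the set of local minimizers $\hat\beta$ of $\ell_n$ in $\mathbb R^{p_n+1}$ such that every $X_i^{\mathrm T}\hat\beta$ is interior to $\Theta$ and

$$\|\hat\beta-\beta_0\|\le c_0,\qquad\#\{j\notin I:\hat\beta_j\ne0\}\le\frac n{L_n\log^8n},\qquad\|\hat\beta-\beta_0\|_\infty\le a\lambda_n/2.\tag{5}$$

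Here $\|\cdot\|$ is the Euclidean or operator norm. The small constant $c_0$ and the large constant $C_0$ depend only on $a$, $\alpha$ and the constants in the regularity conditions. If $p_n^5/n\to0$ and $(p_n/n)^{1/2}/\lambda_n\to0$, every $(n/p_n)^{1/2}$-consistent local minimizer lies in $\mathcal M_n$ with probability tending to one.

## 3. PENALIZED BREGMAN DIVERGENCE BELOW THE THRESHOLDS

### 3·1. *Oracle property*

Define

$$H=E\{\mu'(\theta_0)w(\theta_0)XX^{\mathrm T}\},\qquad\Omega=E\{\mathrm{var}(Y\mid X)w(\theta_0)^2XX^{\mathrm T}\},$$

and let $H_n$ and $\Omega_n$ be their submatrices indexed by $I$.

**THEOREM 1** (Oracle property in Case I). *Assume Condition* A *in the Appendix,* (4) *and* (1).

(i) *With probability tending to one, $\mathcal M_n$ is nonempty and each of its members has exactly the same nonzero slopes as $\beta_0$. Moreover, $\sup_{\mathcal M_n}\|\hat\beta-\beta_0\|=O_P\{(s_n/n)^{1/2}\}$.*

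(ii) *For any deterministic unit vectors $u_n\in\mathbb R^{s_n+1}$,*

$$\sup_{\hat\beta\in\mathcal M_n}\Big|u_n^{\mathrm T}(\hat\beta-\beta_0)_I-\frac1n\sum_{i=1}^n\psi(Y_i,X_i^{\mathrm T}\beta_0)\,u_n^{\mathrm T}H_n^{-1}X_{i,I}\Big|=o_P(n^{-1/2}).\tag{6}$$

*Consequently, for fixed $k$, any $k\times(s_n+1)$ matrices with $A_nA_n^{\mathrm T}\to G$, and any choice of $\hat\beta\in\mathcal M_n$,*

$$n^{1/2}A_n\Omega_n^{-1/2}H_n(\hat\beta-\beta_0)_I\to N(0,G)\quad\text{in distribution}.\tag{7}$$

Condition B in the Appendix asks that one linear combination of the predictors, in a direction not orthogonal to $\beta_0$, have a conditional density of bounded variation. The other predictors may be discrete, and the density is not used in estimation.

**THEOREM 2** (Oracle property in Case II). *Assume Conditions* A *and* B *in the Appendix,* (4) *and* (2). *Then all conclusions of Theorem* 1 *hold.*

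*Remark* 1. If the eigenvalues of $H$ exceed $1/a$ by a fixed positive amount, both theorems hold without the last restriction in (5).

*Remark* 2. Relative to Theorem 2 of Zhang, Jiang & Chai (2010), the requirements on $q$, $s_n$ and $p_n$ are all weaker, and signals of order $(L_n/n)^{1/2}$ are allowed. The remaining assumptions are not nested with theirs. In particular, we take the predictor vector to be sub-Gaussian, whereas they bound its coordinates, and we treat only penalties that are eventually constant.

The proof of Theorem 2 has two parts. First, the loss averaged over a window of width $n^{-1/2}$ is shown to be nearly quadratic around every point at which its gradient is small. The averaging is only a device of proof. To avoid losing a logarithm, we balance the size of a net against a small-ball probability, an idea familiar from Rudelson & Vershynin (2008), using the Fourier method of Esseen (1968).

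Second, a contrast is recovered from the change in the minimum value under a linear perturbation, as is customary for free energies in statistical mechanics. We analyse this change by leaving out one observation, following El Karoui et al. (2013); see also Louart (2026). The effect of an observation on its own score turns out to be essentially the derivative, in the continuous direction, of a quantity of order $s_n/n$. Integration by parts then bounds the bias without differentiating $w$.

### 3·2. *Hypothesis testing*

The observed Hessian may not exist under (3). For $\hat\theta_i=X_i^{\mathrm T}\hat\beta$, we use

$$\hat H_n=\frac1n\sum_{i=1}^n\mu'(\hat\theta_i)w(\hat\theta_i)X_{i,I}X_{i,I}^{\mathrm T},\qquad\hat\Omega_n=\frac1n\sum_{i=1}^n\psi(Y_i,\hat\theta_i)^2X_{i,I}X_{i,I}^{\mathrm T}.$$

By part (i), $I$ can be replaced by the selected set.

**THEOREM 3** (Wald-type test). *Assume the conditions of Theorem* 1 *or Theorem* 2. *Let $A_nA_n^{\mathrm T}$ converge to a positive-definite $k\times k$ matrix. If $A_n\beta_{0,I}=0$, then for any choice of $\hat\beta\in\mathcal M_n$,*

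$$n(A_n\hat\beta_I)^{\mathrm T}(A_n\hat H_n^{-1}\hat\Omega_n\hat H_n^{-1}A_n^{\mathrm T})^{-1}(A_n\hat\beta_I)\to\chi_k^2\quad\text{in distribution}.$$

## 4. PENALIZED BREGMAN DIVERGENCE AT THE THRESHOLDS

We say that the oracle property fails if, along a subsequence of sample sizes, there are $(n/s_n)^{1/2}$-consistent estimators that lie in $\mathcal M_n$ with probability tending to one but violate (7) for some $A_n$ with $k=1$ and $G=1$.

**THEOREM 4** (Exactness of the thresholds). *Fix $\alpha\in(0,1]$ and $\kappa>0$. In each case below there is a model satisfying* (4), *with $q$ and $F$ independent of $n$, for which the oracle property fails:*

(i) *Condition* A *holds and $p_n=s_n=\lceil\kappa n^{\alpha/(1+\alpha)}\rceil$;*

(ii) *Conditions* A *and* B *hold and $p_n=s_n=\lceil\kappa n^{\min(\alpha,1/2)}\rceil$.*

In (i), and in (ii) for $\alpha\ge1/2$, the cause is bias. At the exponent $1/2$ this is the phenomenon found by Portnoy (1988).

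For $\alpha<1/2$, the example in (ii) is a linear model with normal errors, in which two local minimizers have intercepts at least $2n^{-1/2}$ apart. The argument, which excludes pairs of nearly optimal points at a prescribed distance, is of the overlap gap type surveyed by Gamarnik (2021). Like the original oracle theorem, this result concerns all consistent local minimizers. It does not decide whether the global minimizer remains normal over a larger range.

## APPENDIX

The letters $c$ and $C$ denote positive constants independent of $n$, whose values may change between occurrences.

*Condition* A has three parts.

A1. We have $\|\beta_0\|\le C$, $E\exp(|Y|/C)\le C$ and $E\exp\{(v^{\mathrm T}X)^2/C\}\le C$ for every unit vector $v$.

A2. The closed interval $\Theta$, possibly unbounded, contains $[\theta_0-c,\theta_0+c]$ almost surely. On $\Theta$, the functions $\mu$, $\mu'$ and $w$ are bounded by $C$, $\mu'$ is $C$-Lipschitz, and (3) holds.

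A3. The eigenvalues of $H$ and $\Omega$ are at least $c$.

*Condition* B has two parts.

B1. There is a unit vector $\gamma$, with zero intercept coordinate and $|\gamma^{\mathrm T}\beta_0|\ge c$, such that $Z=\gamma^{\mathrm T}X$ has a conditional density $f$ of bounded variation on $\mathbb R$ given $(X-Z\gamma,Y)$.

B2. The moment bounds in A1 also hold for the integral $E^*$ obtained from $E$ by replacing $f(z)\,dz$ with the total variation measure $|df|(z)$.

For example, let $Y$ be binary and let Condition A hold. Then Condition B holds if one predictor has a coefficient bounded away from zero, is uniform on a fixed interval, and is independent of the others.

Under Condition B, integration by parts gives

$$|E\,\partial_\gamma g(X,Y)|\le E^*|g(X,Y)|\tag{A1}$$

whenever $g$ is locally Lipschitz along $\gamma$ and both $g$ and its directional derivative $\partial_\gamma g$ are integrable.

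We use Bernstein's inequality in the following form. Suppose that $n$ martingale differences have conditional absolute $l$th moments at most $l!\sigma^2b^{l-2}$ for all $l\ge2$. Then their sum has modulus at most $C\{\sigma(nx)^{1/2}+bx\}$ with probability at least $1-2e^{-x}$. We also use standard covering bounds, symmetrization and contraction, the Sudakov–Fernique inequality, and concentration of Gaussian suprema (Boucheron et al., 2013; Vershynin, 2018).

Write $d=s_n+1$, $r=(d/n)^{1/2}$ and $\alpha'=\min(\alpha,1/2)$. Let $E_n$ denote the sample average and $e_0,\ldots,e_{p_n}$ the coordinate vectors. Let $\tau$ be one quarter of the eigenvalue bound in A3, or of the gap in Remark 1 when that remark is used. We decrease $c_0\le1/4$ as needed and take $n$ large.

Extend $w$ outside $\Theta$ by constants, and extend $\mu$ by letting $\mu'$ go linearly to zero. Then A2 holds on $\mathbb R$. Replacing the loss by $\mathcal L(y,\theta)=-\int_0^\theta\psi(y,t)\,dt$ changes the criterion only by a constant wherever all indices lie in $\Theta$. With $B(y)=C(1+|y|)$,

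$$|\psi(y,t)|\le B(y),\qquad|\psi(y,t)-\psi(y,t')|\le B(y)\min(1,|t-t'|^\alpha).\tag{A2}$$

Put $S(\beta)=E_n\{\psi(Y,X^{\mathrm T}\beta)X\}$ and $\bar S=ES$, so that $\bar S(\beta_0)=0$.

**LEMMA A1.** *Let $\beta$ and $b$ be within $2c_0$ of $\beta_0$, and put $D=\beta-b$. Under Condition* A,

$$\|\bar S(\beta)-\bar S(b)+HD\|\le C\|\beta-\beta_0\|^\alpha\|D\|+C\|b-\beta_0\|\,\|D\|^\alpha.\tag{A3}$$

*If also $\alpha=1$ or Condition* B *holds, then*

$$\|\bar S(\beta)-\bar S(b)+HD\|\le C(\|\beta-\beta_0\|+\|b-\beta_0\|)\|D\|.\tag{A4}$$

*Proof.* With $\theta=X^{\mathrm T}\beta$ and $\theta_b=X^{\mathrm T}b$,

$$\bar S(\beta)-\bar S(b)=E[\{\mu(\theta_b)-\mu(\theta)\}w(\theta)X]+E[\{\mu(\theta_0)-\mu(\theta_b)\}\{w(\theta)-w(\theta_b)\}X].$$

Taking the inner product with a unit vector and using Conditions A1 and A2 gives (A3).

For (A4) we may mollify $w$, because the bounds below are uniform in the mollification. Let $U$ and $V$ be projections of $X$ on unit vectors, and put $\delta=\beta-\beta_0$. The corresponding bilinear form of $\nabla\bar S(\beta)+H$ is

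$$E[w'(\theta)\{\mu(\theta_0)-\mu(\theta)\}UV]-\int_0^1E\{(\mu'w)'(\theta_0+tX^{\mathrm T}\delta)\,X^{\mathrm T}\delta\,UV\}\,dt.$$

If $\alpha=1$, this is $O(\|\delta\|)$.

Under Condition B, $|\gamma^{\mathrm T}\beta|$ is bounded below on the ball. Hence (A1) gives, for bounded Lipschitz $\phi$,

$$|E\{\phi'(X^{\mathrm T}\beta)W\}|\le C\|\phi\|_\infty(E^*|W|+E|\partial_\gamma W|).$$

For $W=\{\mu(\theta_0)-\mu(\theta)\}UV$ and for $W=X^{\mathrm T}\delta\,UV$, the last factor is $O(\|\delta\|)$, since $\mu'$ is bounded and Lipschitz. Thus $\|\nabla\bar S(\beta)+H\|\le C\|\delta\|$ in both cases, and integration gives (A4). □

For $h\ge n^{-1/2}$, let $\mathcal L_h$ and $\psi_h$ be the averages of $\mathcal L$ and $\psi$ over $[\theta-h,\theta+h]$. The associated score $S_h(\beta)$ is the average of $S(\beta+te_0)$ over $|t|\le h$. Its mean is $\bar S_h(\beta)$.

From now on, set $\mathcal L$, $\psi$ and $B$ to zero when $|y|>C\log n$, so that $B\le C\log n$. For large $C$ this alters no observation, with probability tending to one. It changes $E\{\psi(Y,X^{\mathrm T}\beta)XX^{\mathrm T}\}$ by at most $n^{-5}$ in norm, uniformly in $\beta$. It therefore changes $\bar S$ by at most $n^{-5}$ and $\nabla\bar S_h$ by at most $n^{-4}$. These errors are absorbed in the remainders below.

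For $J\supseteq I$, identify $\mathbb R^J$ with the vectors supported on $J$, and put $\mathcal B_J=\{\beta\in\mathbb R^J:\|\beta-\beta_0\|\le c_0\}$. While $J$ is fixed, $X$, the scores and $H$ are restricted to $J$. Define

$$M(\beta)=(E_n-E)\{\psi(Y,X^{\mathrm T}\beta)XX^{\mathrm T}\}.$$

Let $\omega_J(\beta,\rho)$ be the operator-norm diameter of the range of $M$ on the ball in $\mathbb R^J$ with centre $\beta$ and radius $\rho$. This process controls both the score and the smoothed Hessian, because

$$S-\bar S=Me_0,\qquad\nabla(S_h-\bar S_h)(\beta)=\frac{M(\beta+he_0)-M(\beta-he_0)}{2h}.\tag{A5}$$

**LEMMA A2.** *Assume Condition* A. *Fix $J$, $\beta\in\mathbb R^J$, $n^{-1/2}\le\rho\le4$ and $|J|+\log n\le m\le n$. With probability at least $1-2e^{-m}$,*

$$\omega_J(\beta,\rho)\le C\rho^\alpha(m/n)^{1/2}+C(m/n)(\log n)^3\min\{1,(\rho m^{1/2})^\alpha\}.$$

*The bound also holds with $\alpha'$ in place of $\alpha$, and when the centred sum defining $M$ is restricted to a subsample.*

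*Proof.* The sub-Gaussian norm bound gives $\mathrm{pr}(\|X\|^2>Cm)\le e^{-10m}$. We may therefore insert the indicator of $\|X\|^2\le Cm$. This costs probability at most $e^{-m}$ and changes the mean by $O(n^{-5})$.

For $j\ge0$ take a $2^{-j}\rho$-net of the ball with at most $(3\cdot2^j)^{|J|}$ points, starting from $\{\beta\}$. Link each point at level $j\ge1$ to a point at level $j-1$ within distance $\rho_j=2^{1-j}\rho$. For a link $(\beta',\beta'')$ and a unit vector $v$, put

$$\zeta=\{\psi(Y,X^{\mathrm T}\beta')-\psi(Y,X^{\mathrm T}\beta'')\}(v^{\mathrm T}X)^2\,1(\|X\|^2\le Cm).$$

By (A2) and the Cauchy–Schwarz inequality,

$$E|\zeta|^l\le C\,l!\,\rho_j^{2\alpha}b_j^{\,l-2}\quad(l\ge2),\qquad b_j=C(\log n)\min\{1,(\rho_jm^{1/2})^\alpha\}.$$

Apply Bernstein's inequality with $x=Cjm$ to all links and all $v$ in a $1/4$-net of the sphere. Outside an event of total probability $e^{-m}$, every increment of $M$ at level $j$ has norm at most $C\rho_j^\alpha(jm/n)^{1/2}+Cb_jjm/n$. Summing over $j$ and using the continuity of $M$ proves the lemma. □

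Call $(J,h)$ *admissible* if

$$\max\{1,(|J|-d)\log n\}\le nh^2\le n/\log^7n.$$

Given a sequence $\eta_n\to0$, call $b\in\mathcal B_J$ *regular* if $\omega_J(b,\rho)\le\eta_n\rho$ for all $\rho\in[h,1]$. The $o(\cdot)$ terms below are deterministic and uniform over admissible pairs.

Suppose that (A4) holds, $b$ is regular and $\|b-\beta_0\|=o(1)$. For $\beta\in\mathcal B_J$ and $D=\beta-b$, (A4) and (A5) give

$$\|S(\beta)-S(b)+HD\|\le\tau\|D\|+o(h),\qquad\|S(b)-S_h(b)\|=o(h),\tag{A6}$$

$$\|S_h(\beta)-S_h(b)+HD\|\le\{o(1)+C\|D\|\}\|D\|\le\tau\|D\|.\tag{A7}$$

Indeed, the centred part in (A7) is at most $\omega_J(b,\|D\|+h)\le2\eta_n\|D\|$ if $\|D\|\ge h$. Otherwise the second identity in (A5) bounds it by $\|D\|\,\omega_J(b,2h)/(2h)$.

**LEMMA A3.** *Assume Condition* A *and $d=o(n^{\alpha'})$. There is a sequence $\eta_n\to0$ such that, for each admissible pair, the following hold outside an event of probability at most $n^{-20}\exp(-2nh^2)$.*

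(i) *If $d\le n^{\alpha'}/\log^2n$, every point of $\mathcal B_J$ is regular.*

(ii) *If* (A4) *holds, every $b\in\mathcal B_J$ with $\min\{\|S(b)\|,\|S_h(b)\|\}\le h$ is regular and satisfies $\|b-\beta_0\|\le Cr_*$, where $r_*=r+h+n^{-1/2}\log n$. Furthermore, for $\|z\|\le h$, every minimizer of $E_n\mathcal L_h(Y,X^{\mathrm T}\beta)-z^{\mathrm T}\beta$ over $\mathcal B_J$ is interior.*

*The same is true when one observation is omitted from the sums.*

*Proof.* It suffices to bound $\omega_J$ at the scales $\rho=2^jh\le2$. Omitting an observation multiplies the means by $1-1/n$, which affects none of the estimates.

*Step* 1. Apply Lemma A2 with exponent $\alpha'$ and radius $2\rho$ at every point of a $\rho$-net of $\mathcal B_J$, taking $m=C(d\log n+nh^2)$. For large $C$, a union bound stays within the allowed probability and gives, for all $b\in\mathcal B_J$,

$$\frac{\omega_J(b,\rho)}\rho\le C\rho^{\alpha'-1}\Big(\frac{d\log n}n\Big)^{1/2}+Ch^{\alpha'}+Ch\log^3n+\frac{Cd\log^4n}{n\rho}\min\{1,(\rho m^{1/2})^{\alpha'}\}.$$

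The second and third terms tend to zero. So does the fourth: either $\rho\ge n^{-2/5}$, or $\rho m^{1/2}\le n^{-1/10}$. The first tends to zero if $d\le n^{\alpha'}/\log^2n$, which proves (i). Since $\alpha'\le1/2$, it also tends to zero whenever $\rho\ge n^{-1/2}\log n$.

*Step* 2. Bernstein's inequality on a net of the sphere gives $\|S(\beta_0)\|\le Cr_*$, again within the allowed probability. By Step 1 and (A4),

$$\|S(\beta)+H(\beta-\beta_0)\|\le\tau\|\beta-\beta_0\|+Cr_*\qquad(\beta\in\mathcal B_J),$$

and likewise for $S_h$. This gives $\|b-\beta_0\|\le Cr_*$ in (ii). It also shows that the perturbed objective has positive outward derivative on the boundary of $\mathcal B_J$, so its minimizers are interior.

It remains to prove regularity in (ii) when $d>n^{\alpha'}/\log^2n$ and $h\le\rho<n^{-1/2}\log n$. In this case $|J|\le2d$, $r_*\le Cr$ and $nh^2\le\log^2n$.

*Step* 3. Fix $\beta$ within $Cr$ of $\beta_0$. Let $W$ be $n^{-1/2}$ times the sum of $\psi(Y_i,X_i^{\mathrm T}\beta)X_i$ over one half of the sample. By Condition A3 and (A2), every unit projection of a summand has variance bounded below and bounded third absolute moment. The characteristic function of $W$ therefore has modulus at most $\exp(-c\|t\|^2)$ for $\|t\|\le cn^{1/2}$.

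For $R\ge1$, let $N$ be independent of $W$ and have independent coordinates, each equal to $R|J|^{-1/2}$ times a variable with density proportional to $\{\sin(x/4)/x\}^4$. Its characteristic function vanishes unless $\|t\|\le|J|/R=o(n^{1/2})$. By Fourier inversion, $W+N$ has a density bounded by $C^{|J|}$. Also $\mathrm{pr}(\|N\|\le CR)\ge1/2$. The formula for the volume of a ball yields

$$\sup_x\mathrm{pr}(\|W-x\|\le R)\le(CRd^{-1/2})^{|J|}.\tag{A8}$$

*Step* 4. Take a $\rho$-net of the ball of radius $Cr$ about $\beta_0$, with at most $(Cr/\rho)^{|J|}$ points. At a net point $\beta$, let $\omega_1$ and $\omega_2$ be the versions of $\omega_J(\beta,2\rho)$ formed from the two halves of the sample. Apply Lemma A2 with $4d\le m\le d\log^2n$. Since $d=o(n^{\alpha'})$, there is a sequence $\epsilon_n\to0$, with $\epsilon_n\ge1/\log n$, such that

$$\mathrm{pr}(\omega_l>x\rho)\le2\exp(-dx^2/\epsilon_n^2)\qquad(2\epsilon_n\le x\le\epsilon_n\log n;\ l=1,2).$$

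Suppose that a point $b$ as in (ii) has $\omega_J(b,\rho)>2\epsilon_n^{1/2}\rho$. At the nearest net point $\beta$, the larger of the two half-sample oscillations satisfies

$$\omega_l>\epsilon_n^{1/2}\rho,\qquad\|S(\beta)\|\le C(\rho+\omega_l).$$

The second inequality holds because $S(b)$ and $S_h(b)$ involve only points within $2\rho$ of $\beta$, and $\bar S$ varies by at most $C\rho$ there.

Given half $l$, apply (A8) to the other half. The second inequality then has conditional probability at most $\{C(\rho+\omega_l)/r\}^{|J|}$. Split the range of $\omega_l/\rho$ dyadically between $\epsilon_n^{1/2}$ and $\epsilon_n\log n$, and sum over the net. The probability that such a $b$ exists is at most

$$C^d\sum_{j\ge0}(1+2^{j+1})^{2d}\exp(-4^jd/\epsilon_n)+4(Cr/\rho)^{2d}\exp(-d\log^2n)\le e^{-d}.$$

There are $O(\log n)$ scales, and $e^{-d}\log n=o\{n^{-20}\exp(-2\log^2n)\}$. This proves (ii). □

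**LEMMA A4.** *Assume Condition* A, *$d=o(n^{\alpha'})$, and either $\alpha=1$ or Condition* B. *Let $(J,h)$ be admissible with $|J|\le d+1$, and let $u\in\mathbb R^J$ be a deterministic unit vector. With probability at least $1-C\exp(-nh^2)$, every minimizer $b$ of $E_n\mathcal L_h(Y,X^{\mathrm T}\beta)$ over $\mathcal B_J$ satisfies*

$$|u^{\mathrm T}(b-\beta_0)-u^{\mathrm T}H^{-1}S(\beta_0)|=o(h).$$

*Proof.* Put $v=H^{-1}u$, $V_i=v^{\mathrm T}X_i$ and $\iota=(d/n^{1/2})^{1/2}\to0$. Take $t=\pm\iota h$, so that $d/n\le\iota|t|$. Define

$$\Lambda_t(\beta)=\sum_{i=1}^n\mathcal L_h(Y_i,X_i^{\mathrm T}\beta)-nt\,u^{\mathrm T}(\beta-\beta_0),\qquad\Phi_t=\min_{\mathcal B_J}\Lambda_t,\qquad\Gamma=\Phi_t-\Phi_0+nt\,v^{\mathrm T}S(\beta_0).$$

Let $b_t$ be the lexicographically first minimizer of $\Lambda_t$, which is symmetric in the observations. Evaluating each objective at a minimizer of the other gives

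$$-nt\,u^{\mathrm T}(b_t-\beta_0)\le\Phi_t-\Phi_0\le-nt\,u^{\mathrm T}(b-\beta_0).\tag{A9}$$

By the upper bound, it suffices to prove $\Gamma\ge-o(n|t|h)$, with the stated probability, for each sign of $t$.

*Step* 1: *adding one observation.* A superscript $(i)$ indicates that observation $i$ is omitted from the sums. Let $\mathcal G_i$ be the event on which Lemma A3 holds for the other observations. On $\mathcal G_i$, the point $b_t^{(i)}$ is interior, so $S_h^{(i)}(b_t^{(i)})=-tu$. It is therefore regular and within $o(1)$ of $\beta_0$, and the same holds for $b_0^{(i)}$. From (A7),

$$\|b_t^{(i)}-b_0^{(i)}-tv\|=o(|t|),\qquad\Lambda_t^{(i)}(\beta)-\Phi_t^{(i)}\ge cn\|\beta-b_t^{(i)}\|^2\quad(\beta\in\mathcal B_J).\tag{A10}$$

For any $(x,y)$, define the gain from refitting after $(x,y)$ is added:

$$g_t(x,y)=\Phi_t^{(i)}+\mathcal L_h(y,x^{\mathrm T}b_t^{(i)})-\min_{\beta\in\mathcal B_J}\{\Lambda_t^{(i)}(\beta)+\mathcal L_h(y,x^{\mathrm T}\beta)\}.$$

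The added loss is $B(y)\|x\|$-Lipschitz in $\beta$. On $\mathcal G_i$, (A10) therefore gives

$$0\le g_t(x,y)\le CB(y)^2\|x\|^2/n,\qquad\|b_t-b_t^{(i)}\|\le CB(Y_i)\|X_i\|/n.\tag{A11}$$

These bounds also hold at $t=0$.

*Step* 2: *the fluctuation of $\Gamma$.* Put $\Delta_i=\Gamma-\Gamma^{(i)}$. Let $\bar\psi_i$ be the average of $\psi_h(Y_i,X_i^{\mathrm T}\beta)$ on the segment from $b_0^{(i)}$ to $b_t^{(i)}$. Then

$$\Delta_i=-\bar\psi_iX_i^{\mathrm T}(b_t^{(i)}-b_0^{(i)}-tv)-t\{\bar\psi_i-\psi(Y_i,X_i^{\mathrm T}\beta_0)\}V_i-g_t(X_i,Y_i)+g_0(X_i,Y_i).$$

Condition on the other observations and suppose that $\mathcal G_i$ holds. By (A2), (A10) and (A11), the $L_4$ norm of $\Delta_i$ is at most $o(|t|)+Cd/n=o(|t|)$. Its $L_l$ norm is at most $Cl\chi$, where $\chi=|t|\log n+d(\log n)^2/n$. The Cauchy–Schwarz inequality thus bounds its $l$th absolute moment by $l!\,o(t^2)(C\chi)^{l-2}$. Off $\mathcal G_i$, the boundedness of $\mathcal B_J$ gives $|\Delta_i|\le CB(Y_i)\|X_i\|$.

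Let $\mathcal F_i$ be generated by the first $i$ observations. Since $\Gamma^{(i)}$ does not depend on observation $i$,

$$\Gamma-E\Gamma=\sum_{i=1}^n\{E(\Delta_i\mid\mathcal F_i)-E(\Delta_i\mid\mathcal F_{i-1})\}.$$

Split $\Delta_i$ according to whether $\mathcal G_i$ holds, obtaining two martingales. By Jensen's inequality, the first inherits the moment bounds above. Bernstein's inequality with $x=nh^2$ bounds it by $o(n|t|h)+Cnh^2\chi=o(n|t|h)$.

The second has expected modulus at most $Cn^{-19}d^{1/2}\exp(-2nh^2)$, while $n|t|h\ge n^{-1/4}$. Markov's inequality now shows that $|\Gamma-E\Gamma|=o(n|t|h)$ with probability at least $1-3\exp(-nh^2)$.

*Step* 3: *the mean of $\Gamma$.* Write $b'=b_t^{(1)}$, and let $E_1$ integrate over observation 1 only. We claim that, on $\mathcal G_1$,

$$\big|E_1[\{\psi_h(Y_1,X_1^{\mathrm T}b_t)-\psi_h(Y_1,X_1^{\mathrm T}b')\}V_1]\big|\le Cd/n.\tag{A12}$$

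For $\alpha=1$ this follows from (A2) and (A11).

Under Condition B, the minimum in the definition of $g_t$ is Lipschitz along $\gamma$. It is thus almost surely differentiable in that direction at $(X_1,Y_1)$. The function obtained by holding $\beta$ at $b_t$ is differentiable and touches the minimum from above there, so their derivatives agree. Consequently

$$\gamma^{\mathrm T}b'\,\{\psi_h(Y_1,X_1^{\mathrm T}b_t)-\psi_h(Y_1,X_1^{\mathrm T}b')\}=\partial_\gamma g_t(X_1,Y_1)-\psi_h(Y_1,X_1^{\mathrm T}b_t)\,\gamma^{\mathrm T}(b_t-b').$$

The factor $\gamma^{\mathrm T}b'$ is bounded away from zero and does not depend on observation 1. After multiplication by $V_1$, the last term has expectation $O(d^{1/2}/n)$ by (A11). For the other term, (A1) and (A11) give

$$|E_1(V_1\partial_\gamma g_t)|\le E_1^*|V_1g_t|+|v^{\mathrm T}\gamma|\,E_1g_t\le Cd/n.$$

This proves (A12).

By (A11), $b_t$ is interior except with probability $O(n^{-20})$. Its first-order condition and exchangeability give

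$$E\{\psi_h(Y_1,X_1^{\mathrm T}b_t)V_1\}=E\{v^{\mathrm T}S_h(b_t)\}=O(|t|).$$

On the other hand, independence and (A4) give

$$E\{\psi_h(Y_1,X_1^{\mathrm T}b')V_1\}=E\{v^{\mathrm T}\bar S_h(b')\}=-E\{u^{\mathrm T}(b'-\beta_0)\}+O(E\|b'-\beta_0\|^2+h^2).$$

On $\mathcal G_1$, (A7) implies $\|b'-\beta_0\|\le C\{\|S_h^{(1)}(\beta_0)\|+|t|\}$. Hence $E\|b'-\beta_0\|^2\le C(d/n+h^2)$. Also $E\|b_t-b'\|\le Cd^{1/2}/n$. Combining these facts with (A12),

$$|E\{u^{\mathrm T}(b_t-\beta_0)\}|\le C(|t|+d/n+h^2)=o(h).$$

The lower bound in (A9) yields $E\Gamma\ge-o(n|t|h)$. Together with Step 2, this proves the lemma. □

*Proof of Theorems* 1 *and* 2. Put $h_k=\{\max(1,kL_n)/n\}^{1/2}$. We first construct a point $b\in\mathbb R^I$ that has the expansion in (6) and satisfies $\|b-\beta_0\|=O_P(r)$. With probability tending to one, it will also satisfy

$$\|S_I(b)\|=o(n^{-1/2}),\qquad\|b-\beta_0\|_\infty+\|S(b)\|_\infty\le Ch_1,\tag{A13}$$

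$$\|\{S(\beta)-S(b)+H(\beta-b)\}_J\|\le\tau\|\beta-b\|+o(h_k).\tag{A14}$$

Here $S$ is the full score, and (A14) is uniform over $J\supseteq I$ with $k=|J|-d\le n/(L_n\log^8n)$ and over $\beta\in\mathcal B_J$.

We use the following consequence of Bernstein's inequality. For any $p_n+1$ deterministic vectors $v_j$ of bounded norm, with probability tending to one,

$$\max_j|v_j^{\mathrm T}S(\beta_0)|\le Ch_1.\tag{A15}$$

*Part* 1: *Theorem* 1 *with $\alpha<1$.* Take $b=\beta_0+H_n^{-1}S_I(\beta_0)$. By (1), we can choose $\rho$ with $\rho/r\to\infty$ and $\rho^{1+\alpha}=o(n^{-1/2})$. Then $\|b-\beta_0\|\le\rho$ with probability tending to one.

Apply Lemma A2 at $\beta_0$, with $m=d+\log n$ for $J=I$ and with $m=d+3L_n$ for each $J=I\cup\{j\}$, $j\notin I$. Together with (A3), it shows that the restriction of $S(b)-S(\beta_0)+H(b-\beta_0)$ to $J$ has norm $o(n^{-1/2})$ and $o(h_1)$, respectively. Thus (A15) implies (A13).

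Since $\alpha/(1+\alpha)<\alpha'$, Lemma A3(i) applies to every pair $(J,h_k)$. The exceptional probabilities sum to at most $n^{-20}\sum_{k\ge0}p_n^k\exp(-2kL_n)\to0$. Moreover,

$$\rho\|D\|^\alpha\le\rho\,n^{(1-\alpha)/2}(\|D\|+n^{-1/2})=o(1)(\|D\|+n^{-1/2}).$$

Regularity and (A3) now give (A14).

*Part* 2: *Theorem* 2, *and Theorem* 1 *with $\alpha=1$.* Let $b$ minimize the smoothed loss over $\mathcal B_I$ with $h=n^{-1/2}$. Lemma A3, (A6) and (A7) give $\|S_I(b)\|=o(n^{-1/2})$ and $\|b-\beta_0\|=O_P(r)$.

Let $b'$ be a smoothed minimizer for another admissible pair $(J,h)$. On the event of Lemma A3 for that pair, (A6) at $b'$ gives

$$\|\{S(b)+H(b-b')\}_J\|\le\tau\|b-b'\|+o(h).\tag{A16}$$

For $J=I$ it follows that $\|b-b'\|=o(h)$. Apply Lemma A4 with $nh^2$ equal to an arbitrarily large constant. This proves the expansion in (6) for $b$.

Next take $h=2^{1/2}h_1$, $J=I\cup\{j\}$ and $u=e_j$, for $j=0,\ldots,p_n$. Lemma A4, (A15) and a union bound give $|b_j'-\beta_{j;0}|\le Ch$ for all these choices, with probability tending to one. The choices $j\in I$ show that $\|b-\beta_0\|_\infty\le Ch$. For $j\notin I$, the vector $D=b-b'$ has $|D_j|\le Ch$, and (A16) gives

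$$c\|D\|^2\le|S_j(b)|\,|D_j|+o(h)\|D\|,\qquad|S_j(b)|\le C\|D\|+o(h).$$

Hence $\|D\|\le Ch$ and $|S_j(b)|\le Ch$, proving (A13).

In particular, $\|S_J(b)\|\le Ch_k$ for every $J$ in (A14). Apply Lemma A3(ii) to the pairs $(J,Ch_k)$, with the same union bound as in Part 1. The point $b$ is regular for all of them, and (A6) gives (A14).

*Part* 3: *existence.* Minimize the unpenalized loss over $\{\beta\in\mathbb R^I:\|\beta-b\|\le n^{-1/2}\}$. By (A13) and (A14), its outward derivative is positive on the boundary. A minimizer $\check\beta$ is therefore interior. The same bounds show that, for large $C_0$,

$$\|\check\beta-\beta_0\|_\infty\le a\lambda_n/2,\qquad\|S(\check\beta)\|_\infty\le\lambda_n/2,$$

and these inequalities hold for $b$ as well.

Near $\check\beta$ the penalty is constant in the active coordinates. By continuity of $S$, adding a small vector $z$ supported outside $I$ lowers the loss by at most $2\lambda_n\|z\|_1/3$ and raises the penalty by at least $3\lambda_n\|z\|_1/4$. Thus $\check\beta$ is a local minimizer of the penalized criterion. Finally,

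$$\max_i|X_i^{\mathrm T}(\check\beta-\beta_0)|=O_P\{(d+\log n)^{1/2}r\}=o_P(1),\tag{A17}$$

so $\check\beta\in\mathcal M_n$ with probability tending to one.

*Part* 4: *all members of $\mathcal M_n$.* Let $\hat\beta\in\mathcal M_n$, let $J$ be the union of $I$ and its support, and put $k=|J|-d$ and $D=\hat\beta-b$. For $j\in J\setminus I$, stationarity gives

$$\mathrm{sign}(D_j)\{S_j(\hat\beta)-S_j(b)\}\ge\lambda_n/2-|D_j|/a.\tag{A18}$$

Under the last restriction in (5), the right side is nonnegative and $S_I(\hat\beta)=0$.

Without that restriction, an index $j\in I$ can have $S_j(\hat\beta)\ne0$ only if $j\ne0$ and $|\hat\beta_j|<a\lambda_n$. In that event $|D_j|\ge a\lambda_n$, so $|S_j(\hat\beta)|\le\lambda_n\le|D_j|/a$.

With $\vartheta=0$ in the first case and $\vartheta=1/a$ in the setting of Remark 1, we obtain

$$-D^{\mathrm T}\{S(\hat\beta)-S(b)\}\le\vartheta\|D\|^2+o(n^{-1/2})\|D\|.$$

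Since $D^{\mathrm T}HD\ge(\vartheta+4\tau)\|D\|^2$, (A14) implies $\|D\|=o(h_k)$. Then (A18) and (A14) give $k^{1/2}\lambda_n/2=o(h_k)$, which contradicts (4) unless $k=0$.

Thus every member of $\mathcal M_n$ is supported on $I$ and lies within $o(n^{-1/2})$ of $b$. This proves (i) and (6). The summands in (6) have bounded fourth moments, so Lyapunov's theorem and the Cramér–Wold device give (7). □

*Proof of Theorem* 3. If a scalar function $W$ of $(X,Y)$ has bounded fourth moment, the expected squared Frobenius norm of $(E_n-E)(WX_IX_I^{\mathrm T})$ is $O(d^2/n)=o(1)$. Hence the versions of $\hat H_n$ and $\hat\Omega_n$ evaluated at $\beta_0$ are consistent in operator norm, and $\|E_n\{(1+|Y|)^2X_IX_I^{\mathrm T}\}\|=O_P(1)$.

The bound (A17) holds uniformly over $\mathcal M_n$. By Condition A2 and (A2), evaluation at $\hat\beta$ therefore changes the two matrices by $o_P(1)$. Now apply (7) with $(A_nH_n^{-1}\Omega_nH_n^{-1}A_n^{\mathrm T})^{-1/2}A_nH_n^{-1}\Omega_n^{1/2}$ in place of $A_n$. □

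*Proof of Theorem* 4. In all examples, $p_n=s_n$, $\lambda_n=n^{-1/3}$, $\Theta=[-3,3]$ and

$$\beta_0=\gamma=s_n^{-1/2}(0,1,\ldots,1)^{\mathrm T},\qquad X=e_0+Z\gamma+X^\perp.$$

Here $X^\perp$ is standard normal on the orthogonal complement of $e_0$ and $\gamma$, and is independent of $Z$. Thus $\theta_0=Z$, and (4) holds for large $n$. Write $\varepsilon=Y-\mu(Z)$.

In the *continuous design*, $Z$ is uniform on $[-3^{1/2},3^{1/2}]$ and $\varepsilon$ is an independent standard normal variable. The joint density of $(Z,Y)$ is proportional to $\exp[-\{y-\mu(z)\}^2/2]$ on that interval. Its derivative in $z$ and its two jumps have Gaussian tails in $y$, so Condition B holds.

Each example uses a centre $\beta^*=\beta_0+\delta^*$. Given the predictors, $\delta^*$ is centred normal, with covariance of norm at most $C/n$ on an event of probability tending to one. Hence, with probability tending to one,

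$$\|\delta^*\|\le Cr,\qquad\|\delta^*\|_\infty\le C(n^{-1}\log n)^{1/2},\qquad\max_i|X_i^{\mathrm T}\delta^*|\le Cr(\log n)^{1/2},\qquad\max_i\|X_i\|\le Cd^{1/2}.$$

Every $\beta$ within $n^{-1/2}\log^4n$ of $\beta^*$ then satisfies (5) and $\max_i|X_i^{\mathrm T}(\beta-\beta_0)|=o(1)$, and the penalty is constant near it. It therefore suffices to find suitable local minimizers of the unpenalized loss in this ball.

*Part* 1: *failure through bias.* For (ii) with $\alpha\ge1/2$, and for (i) with $\alpha=1$, use the continuous design with $\mu(\theta)=\theta+e^\theta$ and $q'=-F$. Then $w=1$. Put $\nu=1$.

For (i) with $\alpha<1$, let $Z$ be uniform on $\{-2,0,2\}$, and let $\varepsilon$ be $1(Z\ne0)$ times an independent standard normal variable. Use the identity link and $q''=-w$, where

$$w(\theta)=1+\tfrac12\mathrm{sign}(\theta)|\theta|^\alpha\quad(|\theta|\le1/2),\qquad w(\theta)=1\quad(|\theta|\ge1),$$

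with linear interpolation in between. Put $\nu=\alpha$.

Both examples satisfy Condition A with exponent $\nu$, and $n^{1/2}r^{1+\nu}$ tends to a positive constant. Let $\delta^*=H^{-1}E_n(\varepsilon X)$. By Lemma A2 and (A3),

$$S(\beta_0+\delta)=H(\delta^*-\delta)+O_P(n^{-1/2}\log^3n)$$

uniformly over $\|\delta\|\le Cr$. There is thus a local minimizer $\beta_0+\delta$ with $\|\delta-\delta^*\|<n^{-1/2}\log^4n$, with probability tending to one. In both examples its intercept equation implies

$$E_n\varepsilon\ge E_n\{\mu'(Z)X^{\mathrm T}\delta\}+cE_n\{1(|Z|\le1)|X^{\mathrm T}\delta|^{1+\nu}\}.\tag{A19}$$

Write $E_n\{\mu'(Z)X\}=He_0+\zeta$. The vector $\zeta$ depends only on the predictors and has norm $O_P(r)$. Conditioning gives $\zeta^{\mathrm T}\delta^*=O_P(rn^{-1/2})$, and hence $\zeta^{\mathrm T}\delta=o_P(n^{-1/2})$.

Let $v^\perp$ denote the projection of $v$ on the complement of $e_0$ and $\gamma$. On that subspace $H$ is scalar and, given the errors, $E_n(\varepsilon X^\perp)$ is isotropic normal. Thus $\|\delta^\perp\|\ge cr$ with probability tending to one. Moreover, $E\{1(|Z|\le1)|X^{\mathrm T}v|\}\ge c\|v^\perp\|$. By symmetrization and contraction, the sample version differs from this expectation by $O_P(r)\|v\|$, uniformly in $v$.

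Jensen's inequality now bounds the last term of (A19) below by $cr^{1+\nu}$. Therefore, with probability tending to one,

$$n^{1/2}e_0^{\mathrm T}H\delta\le n^{1/2}E_n\varepsilon-c.$$

Since $n^{1/2}E_n\varepsilon\to N(0,\Omega_{00})$, (7) fails for $A_n=\Omega_{00}^{-1/2}e_0^{\mathrm T}\Omega^{1/2}$.

*Part* 2: *failure through separated minimizers.* Let $\alpha<1/2$, so that $d\sim\kappa n^\alpha$ in (ii). Use the continuous design and the identity link. For a large constant $K$, set

$$-q''(\theta)=w(\theta)=1+\sum_{l\ge1}\sigma_{n_l}\cos(n_l^{1/2}\theta),\qquad\sigma_n=K\kappa^{-1/2}n^{-\alpha/2}.$$

Choose the integers $n_l$ to increase so quickly that

$$n_{l+1}\ge4n_l,\qquad\sum_l\sigma_{n_l}\le1/2,\qquad\sum_{j<l}\sigma_{n_j}n_j^{1/2}\le\log n_l,\qquad\sum_{j>l}\sigma_{n_j}\le n_l^{-2}.$$

Then $1/2\le w\le3/2$. Splitting the series at frequency $|\theta-\theta'|^{-1}$ and summing two geometric series proves (3). Hence Conditions A and B hold.

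Take $n=n_l$ and write $\sigma=\sigma_n$, so that $\sigma r\sim Kn^{-1/2}$. The statements below hold with probability tending to one, and their constants $C$ do not depend on $K$.

Let $w_1$ consist of the constant and the terms with $j<l$. Let $S_1$ and $H_1$ be the associated score and matrix, and put $\beta^*=\beta_0+H_1^{-1}S_1(\beta_0)$. The function $w_1/\log n$ is bounded and $1$-Lipschitz. The proofs of Lemmas A1 and A2 do not use Condition A3, so these lemmas apply to it with exponent one. They give, uniformly within $Cr$ of $\beta_0$,

$$S_1(\beta)=-H_1(\beta-\beta^*)+O(r^2\log^4n)=-H_1(\beta-\beta^*)+o(n^{-1/2}).$$

Write the empirical loss as $R(\beta)-\sigma n^{-1/2}E_n\{\varepsilon\sin(n^{1/2}X^{\mathrm T}\beta)\}$. Then

$$\nabla R(\beta)=-S_1(\beta)+\sigma E_n\{\cos(n^{1/2}X^{\mathrm T}\beta)XX^{\mathrm T}\}(\beta-\beta_0)+O(n^{-1}).$$

Since $\|E_nXX^{\mathrm T}\|\le2$, we have $\|\nabla R\|\le C\sigma r$ within distance $(K+3)n^{-1/2}$ of $\beta^*$.

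Given the predictors, $\beta^*$ depends on the error vector only through its projection on a subspace of dimension at most $d$. Replace that projection by an independent copy, obtaining $\varepsilon'$. Given the predictors, $\varepsilon'$ is standard normal and independent of $\beta^*$. Also $\|\varepsilon-\varepsilon'\|\le2d^{1/2}$. Conditionally on the predictors and $\beta^*$, the field

$$T(z)=(2/n)^{1/2}\sum_{i=1}^n\varepsilon_i'\sin\{X_i^{\mathrm T}(n^{1/2}\beta^*+z)\}$$

is centred Gaussian. For $\|z\|\le K+2$ and $\|z'-z\|=1$, the loss at $\beta^*+n^{-1/2}z'$ minus the loss at $\beta^*+n^{-1/2}z$ is at least

$$\sigma n^{-1/2}\big[(2n)^{-1/2}\{T(z)-T(z')\}-Cr\big].\tag{A20}$$

The conditional covariance of $T(z)$ and $T(z')$ is

$$E_n\cos\{X^{\mathrm T}(z-z')\}-E_n\cos\{X^{\mathrm T}(2n^{1/2}\beta^*+z+z')\}.$$

Hoeffding's inequality on a net gives $\sup_{\|x\|\le n}|(E_n-E)\cos(X^{\mathrm T}x)|=o_P(1)$. Write $x=(x_0,x_-)$, separating the intercept coordinate. The inequality $(\sin t/t)^2\le(1+t^2/3)^{-1}$ gives

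$$|E\cos(X^{\mathrm T}x)|\le|\cos x_0|\,(1+\|x_-\|^2)^{-1/2}.$$

The second term of the covariance is therefore $o(1)$, and $T$ has variance $1+o(1)$. Since $\cos^2t\le(1+t^2)^{-1}$ for $|t|\le1$, its covariance at distance one is at most $2^{-1/2}+o(1)$.

Put $m_*=(2d\log K)^{1/2}$. Each of the two sets $\{z:z_0=\pm2,\ \|z_-\|\le K\}$ contains at least $(K/\log K)^{d-1}$ points at mutual distances at least $\log K$. The covariances between these points are at most $1/\log K+o(1)$. For large $K$, Sudakov–Fernique comparison with independent normal variables and Gaussian concentration give points $z^+$ and $z^-$, one in each set, such that

$$T(z^\pm)\ge0.99\,m_*.\tag{A21}$$

On the other hand, for $\|z-z'\|=1$ the variable $\{T(z)+T(z')\}/2$ has standard deviation at most $0.93$. Cover $\{\|z\|\le K+2\}$ by $(3K)^d$ unit balls. The increments of $T$ have variance at most four times the squared distance. By the Sudakov–Fernique inequality, the expected supremum of this average over $z$ in one ball and $\|z'-z\|=1$ is at most $Cd^{1/2}$. Gaussian concentration and a union bound yield, for large $K$,

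$$\sup_{\|z\|\le K+2,\ \|z'-z\|=1}\frac{T(z)+T(z')}2\le Cd^{1/2}+0.93\{2d\log(3K)+2d\}^{1/2}\le0.94\,m_*.\tag{A22}$$

By (A21) and (A22), $T(z^\pm)-T(z')\ge0.1\,m_*$ on the unit sphere about $z^\pm$. The bracket in (A20) is then at least $r\{0.1(\log K)^{1/2}-C\}$, which is positive for large $K$. The loss therefore has a local minimizer inside each of the two unit balls.

The intercepts of these minimizers differ by at least $2n^{-1/2}$. One of them, $\hat\beta$, thus satisfies $n^{1/2}|e_0^{\mathrm T}(\hat\beta-\beta_0)|\ge1$, with probability tending to one. This violates (7) when $A_n$ is the unit row vector proportional to $e_0^{\mathrm T}H^{-1}\Omega^{1/2}$. □

## REFERENCES

BOUCHERON, S., LUGOSI, G. & MASSART, P. (2013). *Concentration Inequalities*. Oxford: Oxford University Press.

BREGMAN, L. M. (1967). The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming. *USSR Comp. Math. Math. Phys.* **7**, 200–17.

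EL KAROUI, N., BEAN, D., BICKEL, P. J., LIM, C. & YU, B. (2013). On robust regression with high-dimensional predictors. *Proc. Nat. Acad. Sci.* **110**, 14557–62.

ESSEEN, C. G. (1968). On the concentration function of a sum of independent random variables. *Z. Wahr. verw. Geb.* **9**, 290–308.

FAN, J. & LI, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Am. Statist. Assoc.* **96**, 1348–60.

FAN, J. & LV, J. (2011). Nonconcave penalized likelihood with NP-dimensionality. *IEEE Trans. Info. Theory* **57**, 5467–84.

FAN, J. & PENG, H. (2004). Nonconcave penalized likelihood with a diverging number of parameters. *Ann. Statist.* **32**, 928–61.

FAN, J., XUE, L. & ZOU, H. (2014). Strong oracle optimality of folded concave penalized estimation. *Ann. Statist.* **42**, 819–49.

GAMARNIK, D. (2021). The overlap gap property: a topological barrier to optimizing over random structures. *Proc. Nat. Acad. Sci.* **118**, e2108492118.

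HE, X., PAN, X., TAN, K. M. & ZHOU, W.-X. (2023). Smoothed quantile regression with large-scale inference. *J. Economet.* **232**, 367–88.

HE, X. & SHAO, Q.-M. (2000). On parameters of increasing dimensions. *J. Mult. Anal.* **73**, 120–35.

LIN, L., SU, F., MOU, W., DING, P. & WAINWRIGHT, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

LOH, P.-L. (2017). Statistical consistency and asymptotic normality for high-dimensional robust M-estimators. *Ann. Statist.* **45**, 866–96.

LOH, P.-L. & WAINWRIGHT, M. J. (2017). Support recovery without incoherence: a case for nonconvex regularization. *Ann. Statist.* **45**, 2455–82.

LOUART, C. (2026). A central limit theorem for regularized M-estimators. arXiv:2608.15034.

MONTANARI, A. & SAEED, B. (2026). Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969.

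PORTNOY, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.* **16**, 356–66.

RUDELSON, M. & VERSHYNIN, R. (2008). The Littlewood–Offord problem and invertibility of random matrices. *Adv. Math.* **218**, 600–33.

VERSHYNIN, R. (2018). *High-Dimensional Probability*. Cambridge: Cambridge University Press.

WANG, P., DÍAZ, M. & JIANG, L. (2026). Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization. arXiv:2611.01384.

ZHANG, C., GUO, X. & CHAI, Y. (2016). Screening-based Bregman divergence estimation with NP-dimensionality. *Electron. J. Statist.* **10**, 2039–65.

ZHANG, C., JIANG, Y. & CHAI, Y. (2010). Penalized Bregman divergence for large-dimensional regression and classification. *Biometrika* **97**, 551–66.

ZHANG, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.* **38**, 894–942.
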